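# Nash equilibria in multi-robot motion planning can cost as much as centralized planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the motion planning game of Zhu, Otte, Chaudhari and Frazzoli, in which each of $N$ robots pays only for its own trajectory and must avoid the others. We prove worst-case lower bounds for finding an additive $\varepsilon$-Nash equilibrium on given roadmaps, even when a collision-free plan is supplied. (i) If the joint collision set is arbitrary and can only be queried, randomized algorithms need $\Omega(\min\{2^N,1/\varepsilon\})$ collision checks. This holds with two motions per step and a polynomial horizon, where it is tight up to a polynomial in $N$. (ii) Discs in the plane with private roadmaps of width $w$ must exchange $\Omega(NM)$ bits, where $M=\min\{w,1/\varepsilon\}$ and $\log M\le N\le M$. This holds with a polylogarithmic horizon, where it is tight up to a polylogarithmic factor. (iii) For discs with rational edge costs, finding an exact equilibrium is PLS-complete, even on roadmaps of constant width.

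## I. Introduction

A centralized planner for a team of robots searches the product of their roadmaps, whose size is exponential in the number of robots. One way to avoid the product is to ask for less than a social optimum: a plan that no single robot can improve. Such a Nash equilibrium can be verified by solving one shortest path problem per robot.

Zhu, Otte, Chaudhari and Frazzoli [1] built their iNash-trajectory algorithm on this idea. They showed that the collision checks and messages of one iteration grow linearly in the number of robots, and contrasted this with the exponential cost of their centralized benchmark, iOptimalControl. They did not bound the total work needed to reach an equilibrium. We ask how small that total can be for any algorithm.

*Contributions.* We consider worst-case finite roadmaps and scalar costs. Every robot must reach its goal, as in the definition of equilibrium in [1]. The algorithm receives a collision-free plan, so the difficulty does not come from feasibility.

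- **Collision checks (Theorem 1).** With two motions per step and a black-box joint collision set, an $\varepsilon$-equilibrium takes $\Omega(\min\{2^N,1/\varepsilon\})$ checks. A social optimum takes at most $2^N$ checks per time step.
- **Communication (Theorem 2).** Unit discs that minimize path length on private roadmaps of width $w$ must exchange $\Omega(NM^{1-10/N})$ bits, where $M=\min\{w,1/\varepsilon\}$ and $20\le N\le M$. For exact equilibria and $N\ge\log w$, this is within a polylogarithmic factor of the cost of broadcasting the hard roadmaps in full.
- **Running time (Theorem 3).** For unit discs with rational edge costs, finding an exact equilibrium is PLS-complete. This holds for constant width, with each disc able to collide with only two others.

In the first two settings, the cheaper of two simple methods is therefore nearly optimal, provided $N\ge\log M$ in the second. One method is to let the robots respond to each other until no gain exceeds $\varepsilon$. The other is to centralize.

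*Literature review.* Socially optimal multi-robot planning on graphs is NP-hard [2], [3], but these results say nothing about finding an arbitrary equilibrium. Pure equilibria of congestion games are complete for the local search class PLS [4], [5]. The closest routing result we know is that of Hanaka, Melissinos and Ono [6], who prove PLS-completeness for agents that pay crossing costs. In those games a player's cost changes when others move, and the reductions let a player switch back and forth between a few strategies. In the game of [1] a robot's cost only decreases, so it never returns to a path it has left. A different mechanism is needed.

Communication lower bounds for potential games appear in [7], [8], again with payoffs that depend on the other players. For local search on suitable graphs of low degree, Babichenko, Dobzinski and Nisan [7], building on [9], obtain a bound equal to the square root of the number of vertices. This is optimal there, by the sampling algorithm of Aldous [10]. Our bounds are nearly linear in the amount of hidden data, so the motion planning game admits no such square-root saving.

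We use several known ideas. The way our robots take turns is modeled on Dijkstra's token ring [11]. Hiding a long path is the standard route to lower bounds for local search [10]. We split each node of the path into additive shares; see [12] for another use of secret sharing in query lower bounds. We also use expander walks [13] and a lifting theorem [16]. Ignoring small improvements is a standard way to obtain approximate local optima [18].

## II. Problem formulation

A *roadmap game* has robots $1,\dots,N$ and a horizon $T$. The roadmap of robot $i$ is a directed graph with vertex layers $0,\dots,T$, one root in layer $0$ and one goal in layer $T$. Each edge joins some layer $t-1$ to layer $t$, prescribes a motion for time step $t$, and has a non-negative cost. The *width* is the largest number of edges in one step.

A *path* $\sigma^{[i]}$ runs from the root to the goal, and $\mathtt{Cost}(\sigma^{[i]})$ is the sum of its edge costs. To fix the scale, we require that the costs of any two paths of a robot differ by at most $1$. A *plan* consists of one path per robot. It is *feasible* if no collision occurs.

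**Definition 1 ($\varepsilon$-Nash equilibrium).** Let $0\le\varepsilon\le1$. A feasible plan is an $\varepsilon$-equilibrium if no robot can lower its cost by more than $\varepsilon$ by changing its own path while keeping the plan feasible.

The case $\varepsilon=0$ is the exact notion of [1], and we then read $1/\varepsilon$ as $\infty$. A feasible plan of least total cost is a *social optimum*. As observed in [1], it is an exact equilibrium. Every instance below comes with a feasible plan that is known to all robots.

**Definition 2 (Two-lane game).** Each edge prescribes one of two motions, lane $0$ or lane $1$. A collision occurs in step $t$ if the vector of lanes lies in a set $C_t\subseteq\{0,1\}^N$. The algorithm knows the roadmaps. It learns about the sets $C_t$ only through *checks*, each of which tests one vector in one step.

As with the collision set $\mathcal X_{\rm col}$ in [1], the sets $C_t$ need not come from pairwise constraints. A roadmap can be viewed as the product of a two-lane road and a task automaton. A collision test of a whole plan can be simulated by $T$ checks.

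**Definition 3 (Platoon game).** The robots are unit discs in the plane. The vertices are distinct rational points, and each edge is a segment traversed at constant velocity. Its cost is its length, or a given rational approximation of its length. Only robots with consecutive indices can collide. We write $\beta$ for the number of bits that describe one edge.

In a *protocol* for a platoon game, each robot knows only its own roadmap and the initial plan. The robots share random bits and broadcast messages, with the transcript determining who speaks next. At the end each robot outputs its path. Randomized algorithms and protocols must succeed with probability at least $2/3$ on every instance, and we count their worst-case cost. Logarithms are in base $2$.

### A. Primitives

*a) Scanners.* A *word* is a string of $\ell$ bits. A *scanner* is a layered graph like a roadmap, with $\ell$ steps, whose edges are labeled by tuples of bits. Each path spells a tuple of words, read in parallel from left to right, and the scanner *accepts* these tuples.

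Widths multiply under intersection and add under union. In particular, a scanner may use $d$ bits from fixed positions throughout its scan, at the price of a factor $2^d$ in width: take the union over their values. Constant width suffices to compare numbers, increment them, reduce them modulo $3$, and apply affine maps with bounded integer coefficients modulo a power of two. For this, numbers are stored with the least significant bit first, and operands in the same word are interleaved.

*b) Ring programs.* Let $K=2^n$. In each word $u$, a fixed set of $n$ positions holds a *counter* $c(u)\in\{0,\dots,K-1\}$. A *ring program* is a sequence of partial maps $f_1,\dots,f_R$ on words, called *stages*, with $R\ge2$. Where defined, they satisfy
$$c(f_i(u))=c(u)\quad(i<R),\qquad c(f_R(u))=c(u)+1 .$$
Put $F=f_R\circ\dots\circ f_1$. A word $u$ is *initial* if $F(F(u))$ is defined. It is *terminal* if $F(u)$ is defined and $F(F(u))$ is not.

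Stage $i$ is given by two scanners, which accept the pairs $(u,f_i(u))$ with $c(u)$ even and with $c(u)$ odd. The *width of the stage* is the product of their widths.

*c) Expanders.* The Margulis–Gabber–Galil graph on $\mathbb Z_m^2$ has eight moves. Four send $(x,y)$ to $(x+2y,y)$, $(x+2y+1,y)$, $(x,y+2x)$ and $(x,y+2x+1)$, and the other four are their inverses. Its random walk matrix has norm at most $5\sqrt2/8$ on the vectors orthogonal to the constants [14], [15, Theorem 8.2].

*d) Lifting.* Let $\mathcal S$ be a search problem on $B$ input bits. In its lifted version, Alice and Bob each hold a vector in $\mathbb F_2^g$ for every input bit, and that bit equals the inner product of their vectors. We use [16, Theorem 1.2] in the following form. Let $g$ be at least a sufficiently large constant times $\log B$. If randomized algorithms for $\mathcal S$ with error $2/5$ need $Q$ queries, then public-coin protocols for the lifted problem with error $1/3$ need $\Omega((Q-O(1))g)$ bits.

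*e) Iteration.* In the problem ITER, the input is a circuit for a map $S$ on $\{0,\dots,K-1\}$ with $S(0)>0$. The task is to find $x$ with $S(x)>x$ and $S(S(x))\le S(x)$. This problem is PLS-complete [17].

## III. The ring construction

In this section we turn a ring program into a game in which every equilibrium exhibits a terminal word.

### A. Construction statement

A *record* is a quadruple of words $(u,v,u',v')$ with $c(u')=c(u)+1$ and $c(v')=c(v)+1$. We call $u,u'$ its *inputs* and $v,v'$ its *outputs*. It is *correct* for stage $i$ if $v'=f_i(u')$ and, when $i<R$, also $v=f_i(u)$. Its cost is
$$\Delta\cdot(K-1-c(u)),\qquad \Delta=\frac1{32K}.$$
The two inputs have counters of opposite parity. Hence the correct records of a stage of width $w_i$ are accepted by a scanner of width $O(w_i)$.

A *profile* gives each stage $i$ a record $(u_i,v_i,u_i',v_i')$. *Link $i$* leads from stage $i$ to stage $i+1$, with indices modulo $R$. The link is

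- *closed* if $(v_i,v_i')=(u_{i+1},u_{i+1}')$;
- *open* if $v_i=u_{i+1}'$.

It *holds* if it is closed or open. A profile is *consistent* if all records are correct and all links hold.

An initial word yields a consistent profile. Each stage records its input and output in the two evaluations of $F$. Then link $R$ is open and the others are closed.

### B. Discussion

An open link carries an output that the next stage has not yet processed. That stage can lower its cost by processing it and forgetting its own older computation. Selfish moves therefore execute the program.

A lower bound for all algorithms must also control the equilibria that these moves never reach. Two features do this. The counters force exactly one link to be open in every consistent profile. Keeping two computations per stage ensures that one complete evaluation of $F$ is always on record.

### C. Analysis

**Lemma 1 (Structure of profiles).** Suppose that all links hold, the records of stages $1,\dots,R-1$ are correct, and $c(v_R')=c(u_R')+1$.

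(a) Each stage $i$ has an input $u_i^*$ with counter $c(u_R')$, and $u_{i+1}^*=f_i(u_i^*)$ for $i<R$.

(b) If the profile is consistent and $u_1^*$ is not terminal, then some stage can lower its cost by $\Delta$ while keeping the profile consistent.

*Proof.* (a) The difference $c(v_i)-c(u_{i+1})$ is $0$ for a closed link and $1$ for an open one. These differences sum to $\sum_i(c(v_i)-c(u_i))=1$. So exactly one link is open, say the one leading into stage $j$.

Put $u_i^*=u_i$ for $i<j$ and $u_i^*=u_i'$ for $i\ge j$. Links $1,\dots,R-1$ give $u^*_{i+1}=f_i(u_i^*)$. All these words therefore have the counter of $u_R^*=u_R'$.

(b) By (a), $F(u_1^*)=v_R'$. Let $x=v_{j-1}'$. If $j=1$, then $x=F(u_1^*)$. If $j>1$, the links leading into stages $1,\dots,j-1$ are closed, so
$$x=f_{j-1}\circ\dots\circ f_1(F(u_1^*)).$$
Since $u_1^*$ is not terminal, $f_j(x)$ is defined in both cases.

Give stage $j$ the quadruple $(u_j',v_j',x,f_j(x))$. The open link gives $c(x)=c(u_j')+1$, so this is a correct record, and its cost is lower by $\Delta$. Link $j-1$ becomes closed. Link $j$ was closed, so $u_{j+1}'=v_j'$, and it becomes open. No other link changes. ∎

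The next lemma expresses the links through collisions. A robot never has to store a whole word.

**Lemma 2 (Links as collisions).** Suppose that each stage has a set of records accepted by a given scanner. Distribute the stages among robots, at most four per robot. There is a two-lane game with horizon $R(6\ell+3)$ and the following properties.

(a) A robot's roadmap depends only on the distribution and on its own scanners. Its width is at most a constant times the product of their widths.

(b) Each path spells one record for each of the robot's stages, and its cost is the sum of their costs. The tuples spelled are exactly those in which all links between the robot's own stages hold.

(c) A plan is feasible if and only if all links hold.

(d) Each step either has no collisions, or forbids only that two specified robots both take lane $1$. These two robots hold consecutive stages.

*Proof.* The *slot* of a word is its counter modulo $3$. A record has its inputs in two different slots, and likewise its outputs. On link $i$, call stage $i$ the writer and stage $i+1$ the reader. We create two kinds of *contests* between them.

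1. There is a contest for each slot $\tau$, position $p$ and bit $e$. The writer claims it if it has an output in slot $\tau$ whose $p$-th bit is $e$. The reader claims it if it has an input in slot $\tau$ whose $p$-th bit is $1-e$.
2. There is a contest for each slot $\tau$. The writer claims it if it has no output in slot $\tau$. The reader claims it if $u_{i+1}'$ is in slot $\tau$.

No contest of the second kind is claimed twice exactly when $u'_{i+1}$ has the slot of $v_i'$ or of $v_i$. In the former case the two sides share two slots, and the contests of the first kind require precisely that the link be closed. In the latter case they share one slot, and those contests require precisely that the link be open. Thus a link holds if and only if none of its contests is claimed twice.

Let each scanner guess the slots of its words at the start and verify them during the scan. This multiplies its width by a constant. For each robot, take the product of its scanners. An edge in step $p$ of the product determines the robot's claims in all contests for position $p$, and in all contests of the second kind, which we attach to $p=1$.

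Subdivide each such edge into one step per contest, in an order common to all robots. The robot takes lane $1$ when one of its stages claims the contest. If writer and reader belong to different robots, forbid that both take lane $1$. If they belong to the same robot, delete the edges on which both claim.

Finally, whenever a robot reads the bit of weight $2^b$ in the counter of an older input $u$, charge $2^b\Delta$ if that bit is $0$. These charges sum to the cost of the record. ∎

We now realize this game with discs.

**Lemma 3 (Realization in the plane).** A ring program with $R$ stages and an initial word yield a platoon game with $R$ robots, horizon $O(R\ell)$ and a feasible plan. The roadmap of robot $i$ depends only on stage $i$ and the format of the program. Its width is $O(w_i)$, where $w_i$ is the width of that stage, and $\beta=O(n+\log(R\ell\max_iw_i))$. For $\varepsilon\le1/(64K)$, a terminal word can be read from every $\varepsilon$-equilibrium.

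*Proof.* Put $R$ identity stages in front of the program, which does not change $F$. Give robot $i$ stages $R+1-i$ and $R+i$ of the longer program. Every link now joins stages of the same robot or of consecutive robots. Apply Lemma 2 to the sets of correct records, and let $T$ be the resulting horizon. Each edge has a cost $\kappa<1/16$.

Place the layer-$t$ vertices of robot $i$ at $(2t,3i)$. Replace each edge of step $t$ by two segments through a new vertex at $(2t-1,3i\pm\alpha)$, where
$$2\sqrt{1+\alpha^2}=2\sqrt2+\kappa .$$
Then $1\le\alpha<1.05$. We say that the robot swerves up or down according to the sign, which is chosen as follows.

In a step without collisions, all robots swerve up. In a step that constrains robots $i$ and $i+1$, all robots below $i$ swerve down and all robots above $i+1$ swerve up. Robots $i$ and $i+1$ each swerve toward the other in lane $1$ and away in lane $0$.

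All robots have the same abscissa at all times. If robots $i$ and $i+1$ both take lane $1$, their centers come within distance $1$, and they collide. No other consecutive pair can swerve toward each other, and in all other cases any two centers stay more than $2.9$ apart. So feasibility is the same as in the two-lane game.

Let $\eta=\Delta/(32T)$. Move each vertex vertically by less than $\eta$, so that the vertices become distinct rational points of the stated bit length. The collisions are unchanged. Use as costs either the exact lengths or lengths rounded to within $\eta$. A path has $2T$ segments, so its cost is $2\sqrt2\,T$ plus its two-lane cost, with an error of at most $6T\eta<\Delta/4$.

A gain of $\Delta$ in the two-lane game thus becomes a gain of more than $\Delta/2\ge\varepsilon$. By Lemma 1(b), the word $u_1^*$ of an $\varepsilon$-equilibrium is terminal. The initial word supplies the feasible plan. ∎

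## IV. Lower bounds

We first define a search problem that requires reading much of its input. We then implement it by two different ring programs.

### A. A hidden chain

There are $k\ge2$ tables $a_1,\dots,a_k$. Each has $K$ cells, and each cell holds $h=n+2r+5$ bits. A *seed* $y\in\{0,1\}^r$ selects one cell $\Gamma_j(y)$ in each table $j$, by a fixed public rule. Write $\Gamma(y)$ for this set of $k$ cells, and put
$$a(y)=a_1(\Gamma_1(y))\oplus\dots\oplus a_k(\Gamma_k(y)),$$
where $\oplus$ is bitwise addition modulo $2$.

We read an $h$-bit string as a counter of $n$ bits, a padding of $r+5$ bits and a seed. A pair $(c,y)$ with $0\le c<K-1$ is *valid* if $a(y)=(c+1,0,y')$ for some seed $y'$. Its *successor* is then $(c+1,y')$.

In the problem CHAIN, the input consists of the tables and a seed $y_0$. It is promised that $(0,y_0)$ and its successor are valid. The task is to find a valid pair whose successor is not valid.

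**Definition 4 (Dispersion).** Let $2\le L<K$. The rule $\Gamma$ is *$L$-dispersing* if the following holds for all sets $A_1,\dots,A_k$ of at most $2L$ cells each. For a uniform seed $y$, the probability that $\Gamma_j(y)\in A_j$ for at least $k/2$ indices $j$ is at most $1/(16L)$.

**Lemma 4 (Hardness of CHAIN).** If $\Gamma$ is $L$-dispersing, there is a distribution $\mu$ on promised inputs such that every algorithm that knows $y_0$ and reads fewer than $L$ cells succeeds with probability less than $1/3$.

*Proof.* Put $\rho=1/(16L)$, and draw independent uniform seeds $y_0,\dots,y_L$. Call them *spread* if, for every $t$, more than $k/2$ cells of $\Gamma(y_t)$ lie in no other $\Gamma(y_{t'})$. By dispersion, they fail to be spread with probability at most $(L+1)\rho$.

For spread seeds, the indicator vectors of the sets $\Gamma(y_t)$ are linearly independent over $\mathbb F_2$. To sample $\mu$, condition on the seeds being spread, and choose the tables uniformly among the $2^{h(kK-L)}$ solutions of
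$$a(y_t)=(t+1,0,y_{t+1}),\qquad t=0,\dots,L-1. \tag{1}$$

*Solutions lie at the end of the chain.* A sum of two or more of the indicator vectors has more than $k$ nonzero entries. So if $\Gamma(y)$ is none of $\Gamma(y_0),\dots,\Gamma(y_{L-1})$, its indicator vector lies outside their span, and $a(y)$ is uniform. The probability that some such $y$ has zero padding is at most $2^r2^{-r-5}=1/32$.

Outside this event, the valid pairs are exactly the pairs $(t,y)$ with $t<L$ and $\Gamma(y)=\Gamma(y_t)$. Those with $t<L-1$ have valid successors. The seed $\hat y$ of a correct answer must then satisfy $\Gamma(\hat y)=\Gamma(y_{L-1})$.

*The algorithm rarely finds the end.* We may assume that it is deterministic. Consider a second experiment, in which the seeds are independent and unconditioned and all cells start blank. Round $t=0,\dots,L-1$ has two parts.

1. The algorithm makes its next read, unless it has halted. If the cell is blank, it first receives a uniform value.
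2. The blank cells of $\Gamma(y_t)$ are filled uniformly subject to equation $t$ of (1). If there are none, we note a *failure* and continue.

At the end, all remaining cells are filled uniformly.

Round $0$ cannot fail, because $k\ge2$. Let $t\ge1$. Just before part 2 of round $t$, the non-blank cells are those of $\Gamma(y_0),\dots,\Gamma(y_{t-1})$ and those read so far. There are at most $2L$ in each table. The positions read are determined by $y_0$ and the answers of rounds $0,\dots,t-1$. All these answers precede the first use of $y_t$, which is in part 2 of round $t-1$. So the set of non-blank cells is independent of $y_t$, and round $t$ fails with probability at most $\rho$.

Likewise, the last read occurs by round $L-2$, so the output $\hat y$ is independent of $y_{L-1}$. Hence $\Gamma(\hat y)=\Gamma(y_{L-1})$ with probability at most $\rho$. With probability at least $1-(2L+2)\rho\ge3/4$, therefore, the seeds are spread, no failure occurs, and $\Gamma(\hat y)\ne\Gamma(y_{L-1})$.

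Now fix spread seeds, and fix tables that this experiment can produce without failure. They determine the whole run. In that run exactly $L$ cells are forced, and all others are uniform. So, given the seeds, these tables have probability $2^{-h(kK-L)}$, just as under $\mu$. Conditioning only increases the probability of a spread sequence of seeds. It follows that $\Gamma(\hat y)\neq\Gamma(y_{L-1})$ with probability at least $3/4$ under $\mu$ too.

The success probability is at most $1/4+1/32<1/3$. ∎

**Lemma 5 (Two dispersing rules).** Let $n$ be sufficiently large.

(a) Let $k\ge4$, and let the seed list one cell of each table, so that $r=kn$. This rule is $L$-dispersing for $L=\lfloor K^{1-2/k}/64\rfloor$.

(b) Let $n$ be even and $k=n+2$, and identify the cells of each table with $\mathbb Z_{2^{n/2}}^2$. Let the seed consist of $\Gamma_1(y)$ and $k-1$ groups of $96$ bits. Group $j$ specifies $32$ expander moves, which lead from $\Gamma_j(y)$ to $\Gamma_{j+1}(y)$. This rule is $L$-dispersing for $L=K/64$.

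*Proof.* (a) By a union bound over index sets, the probability in Definition 4 is at most
$$2^k(2L/K)^{k/2}=(8L/K)^{k/2}\le 1/K\le1/(16L).$$

(b) Let $W$ be the transition matrix of $32$ moves, and let $J$ be the orthogonal projection onto the constants. For $d\ge1$, we have $\|W^d-J\|\le(5\sqrt2/8)^{32}<1/32$. Let $P_j$ be the coordinate projection onto $A_j$. Then $\|P_jJP_{j'}\|\le2L/K=1/32$, so $\|P_jW^dP_{j'}\|\le1/16$.

The probability that the walk lies in $A_j$ at $k/2$ prescribed indices is $\langle\xi,Z\xi\rangle$, where $\xi$ is the constant unit vector and $Z$ is a product of $k/2-1$ such matrices. A union bound gives
$$2^k\,16^{1-k/2}=16\cdot2^{-k}=4/K=1/(16L).\qquad∎$$

### B. Collision checks

We store the tables in the collision set, so that the lanes of $n$ robots address a cell. The seed of Lemma 5(b) has only $O(n)$ bits. Each robot therefore needs to remember only a constant number of them.

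**Theorem 1 (Collision checks).** Let $M=\min\{2^N,1/\varepsilon\}$ be sufficiently large. Every randomized algorithm that finds an $\varepsilon$-equilibrium of $N$-robot two-lane games, given a feasible plan, needs $\Omega(M)$ checks. This holds for roadmaps whose width is bounded by an absolute constant and whose horizon is $O(\log^4M)$.

*Proof.* Let $n$ be the largest even integer with $n\le N-1$ and $\varepsilon\le2^{-n-6}$. Then $M/256\le K\le M$ and $\varepsilon<\Delta$. Take CHAIN with the rule of Lemma 5(b), for which $h=O(n)$.

*The program.* A word has $h$ blocks. For each $j\le k$, block $b$ contains an $n$-bit register $X_{b,j}$ followed by an answer bit $e_{b,j}$. The block ends with a state bit $z_b$. The state bits together hold a counter, a padding and a seed $y$. The stages are as follows, in order.

1. For each $i\le n$, one stage copies bit $i$ of $\Gamma_1(y)$ into bit $i$ of every register.
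2. For $j'=1,\dots,k-1$, one stage applies the $32$ moves of group $j'$ to every register $X_{b,j}$ with $j>j'$.
3. There are $n$ identity stages, called *display stages*.
4. The last stage sets $e_{b,j}$ to bit $b$ of $a_j(X_{b,j})$, and sets $z_b=\bigoplus_je_{b,j}$. It is defined when the new padding is zero and the new counter is the old one plus $1$.

After the stages of type 2, we have $X_{b,j}=\Gamma_j(y)$. So $F$ is defined exactly when the state holds a valid pair, and it replaces that pair by its successor. A terminal word solves CHAIN, and a word holding $(0,y_0)$ is initial.

Stages of types 1–3 have constant width. Each uses at most $96$ seed bits, and $32$ moves compose to an affine map with bounded coefficients.

For the last stage, we use a scanner that allows *arbitrary* answer bits in $v_R'$ and enforces all other conditions of a correct record. It has constant width and does not depend on the tables.

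*The game.* Give robot $i\le n$ the $i$-th display stage and at most three of the $2n+1$ stages of types 1 and 2. Give robot $n+1$ the last stage. Any further robots get a single path and play no role. Apply Lemma 2.

After the position of each answer bit $e_{b,j}$, insert six steps of zero cost, one for each slot $\tau$ and bit $e$. In step $(\tau,e)$:

- Robot $i\le n$ looks at the input of its display stage in slot $\tau$, and takes the lane given by bit $i$ of $X_{b,j}$. If there is no such input, it takes lane $0$.
- Robot $n+1$ takes lane $1$ exactly when $u_R'$ is in slot $\tau$ and $e_{b,j}=e$ in $v_R'$.
- A collision occurs exactly when robot $n+1$ takes lane $1$ and bit $b$ of $a_j(x)$ differs from $e$, where $x$ is the vector of lanes of robots $1,\dots,n$.

Each robot needs at most two more bits of memory for this, so the widths remain constant. There are $O(n)$ stages and $\ell=O(n^3)$, so the horizon is $O(n^4)$.

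Suppose that all links hold. By Lemma 1(a), every display stage has $u_R'$ as one of its inputs. In the slot of $u_R'$, robots $1,\dots,n$ therefore spell the registers of $u_R'$. In the other slots, robot $n+1$ stays in lane $0$. So the inserted steps are free of collisions exactly when the last record is correct.

The feasible plans are thus exactly those that spell consistent profiles. By Lemma 1(b), every $\varepsilon$-equilibrium yields a solution of CHAIN.

*The count.* The roadmaps do not depend on the tables. The initial plan can be built by reading $2k$ cells, and each check can be answered by reading at most one cell. By Lemma 4, at least $K/64-2k=\Omega(M)$ checks are needed. ∎

### C. Communication cost

We now store the tables in the roadmaps of discs.

**Theorem 2 (Communication cost).** Let $M=\min\{w,1/\varepsilon\}$ be sufficiently large, and let $20\le N\le M$. Every randomized protocol that finds an $\varepsilon$-equilibrium of $N$-robot platoon games of width at most $w$, given a feasible plan, needs
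$$\Omega\big(NM^{1-10/N}\big)$$
bits. This holds for horizon $O(\log^5M)$ and $\beta=O(\log M)$. If $N\ge\log M$, the bound is $\Omega(NM)$.

*Proof.* Let $K=2^n$ be the largest power of two that is at most $M/C$, for a sufficiently large constant $C\ge64$. Put
$$N_0=\min\{N,n\},\qquad k=\lfloor(N_0-1)/4\rfloor,\qquad s=\lfloor N/N_0\rfloor .$$
Since $N_0\ge20$, we have $k\ge N_0/5\ge4$. Take CHAIN with the rule of Lemma 5(a). Then $L=\Omega(K^{1-10/N_0})=\Omega(M^{1-10/N})$, where for $N_0=n$ we use $K^{10/n}=2^{10}$.

Let $\mathcal S$ be the problem of solving $s$ instances of CHAIN. Any output is allowed if one of the promises fails.

*Queries.* Suppose that an algorithm solves $\mathcal S$ with error $2/5$ using $Q$ queries. Run it on $s$ independent samples from $\mu$. Some instance receives at most $Q/s$ queries in expectation. Simulate the other instances, and stop before the $L$-th query to this one. By Markov's inequality, this solves the instance with probability at least $3/5-Q/(sL)$. Lemma 4 gives $Q\ge sL/4$.

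The input of $\mathcal S$ has $K^{O(1)}$ bits, so we may lift it with $n\le g=O(n)$. The lifted problem needs $\Omega(sLg)=\Omega(NL)$ bits.

*The program.* For one instance, a word has $h$ blocks. For each $j\le k$, block $b$ contains two interleaved $g$-bit registers $U_{b,j}$ and $V_{b,j}$. It ends with a state bit $z_b$. As before, the state bits hold a counter, a padding and a seed $y$.

For each table $j$ and each parity, Alice has one stage. If the counter has that parity, the stage overwrites every $U_{b,j}$ with her vector for bit $b$ of $a_j(\Gamma_j(y))$. Otherwise it is the identity. It uses $n$ seed bits for one parity and none for the other, so its width is $O(K)$. Bob has $2k$ analogous stages for the registers $V_{b,j}$.

The last stage sets $z_b=\bigoplus_j\langle U_{b,j},V_{b,j}\rangle$. It is defined when the new padding is zero and the counter has increased by $1$. It is public and has constant width. Again, $F$ computes the successor of a valid pair and is otherwise undefined.

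*The game.* Lemma 3 gives a platoon of $4k+1\le N_0$ discs, of width $O(K)$. This is at most $w$ by the choice of $C$. Here $\ell=O(n^4)$, so the horizon is $O(n^5)$. Place the $s$ platoons side by side, out of each other's reach. Add distant robots with a single path until there are $N$ robots. Since $N=O(K)$, we still have $\beta=O(n)$.

Each roadmap is known to Alice or to Bob. With $Nn^{O(1)}$ bits, they can compute the starting seeds, test the promises, evaluate each $F$ twice and announce the initial plan. If a promise fails, they stop. Otherwise they simulate the robots' protocol and announce the records in its output, using $Nn^{O(1)}$ further bits. By Lemma 3, this solves the lifted problem.

The protocol therefore uses $\Omega(NL)-Nn^{O(1)}$ bits. This is $\Omega(NL)$, because $L=\Omega(\sqrt K)$. ∎

### D. Computational complexity

For discs, polynomially many pairwise tests reveal all collisions, so Theorem 1 has no analogue for them. The computation remains hard.

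**Theorem 3 (Computational complexity).** Finding an exact Nash equilibrium of a platoon game with rational edge costs, given a feasible plan, is PLS-complete. Hardness holds for roadmaps whose width is bounded by an absolute constant, and also when the costs are exact Euclidean lengths.

*Proof.* For membership, take the feasible plans as solutions and the total cost as the objective. A robot finds a best response in polynomial time by deleting the edges that collide with the other paths and computing a shortest path. Each improvement lowers the total cost.

For hardness, take an instance $S$ of ITER. We may assume that $S(S(0))>S(0)$, since otherwise $0$ is a solution. We may also assume that the circuit has fan-in at most two and $n$ distinct output gates.

A word holds three interleaved $n$-bit numbers: the counter $c$, the circuit input $x$ and the circuit output $x'$. It also has one bit for each other gate. There is one stage per gate, in topological order, which overwrites that gate's bit with the value computed from its inputs. The last stage is defined when $c\le x<x'$, and it replaces $(c,x)$ by $(c+1,x')$. The counter cannot overflow, since $c+1\le x'<K$.

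All stages have constant width, and the zero word is initial. The game of Lemma 3 can be built in polynomial time, and each of its equilibria yields a terminal word.

Such a word satisfies $c\le x<S(x)$. In particular, $c+1\le S(x)$. The second evaluation of $F$ can therefore fail only because $S(S(x))\le S(x)$, and $x$ solves ITER. ∎

### E. Comparison

We compare the lower bounds with fixed-roadmap counterparts of the two algorithms in [1].

**Proposition 1 (Upper bounds).** Given a feasible plan, an $\varepsilon$-equilibrium can be found with $O(T\min\{2^N,N^2/\varepsilon\})$ checks in a two-lane game. It can be found with $O(NT\beta\min\{w,1/\varepsilon\})$ bits in a platoon game of width $w$.

*Proof.* The whole game is revealed by $T2^N$ checks, or by broadcasting the roadmaps in $O(NwT\beta)$ bits. A social optimum can then be computed.

For $\varepsilon>0$, we may instead let the robots take turns, each switching to a best response only if it gains more than $\varepsilon$. There are at most $N/\varepsilon$ switches. In a two-lane game, $T$ checks tell a robot which lanes are open to it, and there are at most $N/\varepsilon+1$ rounds of $N$ turns.

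In a platoon game, keep a public list of robots to examine, which initially contains all of them. A robot leaves the list after its turn and re-enters when a neighbor switches. There are at most $N+2N/\varepsilon$ turns, each using $O(T\beta)$ bits. ∎

Table I collects the bounds for the classes of games in Theorems 1 and 2. The lower bounds for a social optimum follow because it is an exact equilibrium.

**Table I. Worst-case total cost, given a feasible plan**

| Solution notion | Checks in two-lane games, up to $\mathrm{poly}(N)$ | Bits in platoon games with $\log w\le N\le\min\{w,1/\varepsilon\}$, up to $\mathrm{polylog}(w)$ |
|---|---|---|
| Social optimum | $2^N$ | $Nw$ |
| Nash equilibrium | $2^N$ | $Nw$ |
| $\varepsilon$-equilibrium | $\min\{2^N,1/\varepsilon\}$ | $N\min\{w,1/\varepsilon\}$ |

These results do not contradict the per-iteration bounds of [1]. They show that cheap iterations must be numerous. For example, consider a method that exchanges at most $2N$ paths per iteration, as iNash-trajectory does. By Theorem 2, it needs $w/\mathrm{polylog}(w)$ iterations in the worst case to reach an exact equilibrium when $\log w\le N\le w$.

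## V. Conclusions

On worst-case roadmaps, replacing a social optimum by an exact Nash equilibrium saves almost nothing in collision checks or communication, in the regimes of Table I. The polynomial guarantees come from tolerating an error $\varepsilon$. Their dependence on $1/\varepsilon$ cannot be substantially improved until centralization becomes cheaper.

Our roadmaps are designed adversarially, and Theorem 1 uses collision constraints that involve many robots at once. It remains open whether similar bounds hold for roadmaps sampled at random from a shared workspace. We also leave open the exact exponent of $M$ in Theorem 2 for a fixed number of robots.

## References

[1] M. Zhu, M. Otte, P. Chaudhari and E. Frazzoli. Game theoretic controller synthesis for multi-robot motion planning, Part I: Trajectory based algorithms. arXiv:1402.2708, 2014.

[2] J. Yu and S. M. LaValle. Optimal multi-robot path planning on graphs: Structure and computational complexity. arXiv:1507.03289, 2015.

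[3] T. Geft and D. Halperin. Refined hardness of distance-optimal multi-agent path finding. arXiv:2203.07416, 2022.

[4] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.*, 37, 1988.

[5] A. Fabrikant, C. H. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. *STOC*, 2004.

[6] T. Hanaka, N. Melissinos and H. Ono. Game-theoretic and algorithmic analyses of multi-agent routing under crossing costs. arXiv:2602.03455, 2026.

[7] Y. Babichenko, S. Dobzinski and N. Nisan. The communication complexity of local search. arXiv:1804.02676, 2018.

[8] Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660, 2020.

[9] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

[10] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11, 1983.

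[11] E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Commun. ACM*, 17, 1974.

[12] O. Ben-Eliezer, E. Fischer, A. Levi and R. D. Rothblum. Hard properties with (very) short PCPPs and their applications. arXiv:1909.03255, 2019.

[13] M. Ajtai, J. Komlós and E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.

[14] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 22, 1981.

[15] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[16] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

[17] T. Morioka. *Classification of search problems and their definability in bounded arithmetic.* M.Sc. thesis, University of Toronto, 2001.

[18] J. B. Orlin, A. P. Punnen and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Comput.*, 33, 2004.
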